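# Dynamic Variational-Hemivariational Inequalities with Nonconvex Contact Constraints: Existence and Partial Regularity for Three-Dimensional Kelvin–Voigt Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a second order variational-hemivariational inequality for a smooth, unclamped, three-dimensional linear Kelvin–Voigt body whose deformed boundary must stay in a nonconvex set $K$. The admissible displacements form a set with empty interior in the energy space. We prove that a global solution exists for smooth anisotropic coefficients, every admissible initial displacement in $H^2$, square integrable initial velocity and load, and every $K$ with compact $C^1$ boundary. Corners of $K$ are allowed under an explicit angle condition. The boundary potentials have subgradients of linear growth and obey no smallness condition. The contact force is a measure whose direction is governed by the Clarke normal cone. The boundary displacement is locally Hölder continuous outside a compact set of zero capacity. The proof rests on a Morrey estimate for the contact impulse which is uniform in the penalty parameter.

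**Keywords:** hemivariational inequality; nonconvex constraint; dynamic contact; Clarke's normal cone; penalty method; partial regularity

**MSC:** 47J20; 35L86; 74M15; 35B65

## 1. Introduction

Our starting point is the problem of Migórski and Long [1]: find $u\in\mathcal K$ such that

$$\langle Au-f,v-u\rangle+j^0(u;v-u)+\varphi(v)-\varphi(u)\ge0\quad\text{for all } v\in u+T_{\mathcal K}(u). \tag{1}$$

Here $T_{\mathcal K}(u)$ is the Clarke tangent cone of a nonconvex set $\mathcal K$. Following Naniewicz [2], they solve (1) when $\mathcal K$ is star-shaped with respect to a ball of a function space. First order evolution problems on such sets are treated in [3,4]. At the end of [1], they ask for a theory of second order problems with nonconvex constraints, with dynamic viscoelastic contact as a motivation.

We solve the contact problem behind this question. A body $\Omega\subset\mathbb R^3$ with viscosity operator $A$ and elasticity operator $B$ moves outside a rigid obstacle $\mathbb R^3\setminus K$. Formally, its displacement satisfies

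$$u''+Au'+Bu+\partial j(u')+\partial\varphi(u')+N_{\mathcal K}(u)\ni f,\qquad \mathcal K=\{u\in H^1 : x+u(x)\in K \text{ on } \partial\Omega\}. \tag{2}$$

The set $\mathcal K$ is nonconvex even when the obstacle is a ball. It has empty interior, so the method of [1–4] does not apply.

Known existence results for dynamic viscoelastic contact avoid this situation in two ways. In [5–9], the constraint is linearized or the body is confined to a half-space, so that $\mathcal K$ is convex. Alternatively, one works with energies that force continuity, as Schuricht [10] did in statics. The closest results to ours are due to Češík, Gravina and Kampschulte [11,12]. They allow large strains, self-contact and Lipschitz containers, but their energy controls the $W^{2,p}$ norm with $p>3$. Approximate solutions then converge in $C^1$.

For the classical Kelvin–Voigt law, only the $H^1$ norm is controlled. The approximate contact forces are bounded measures, and their directions depend on the unknown position. They could act on thin spikes that vanish in the limit and leave behind a force which is not normal, like the strange term of Cioranescu and Murat [13].

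Our first contribution, Theorem 1, is the global solvability of (2) for smooth unclamped bodies, $H^2$ initial displacements, and obstacles with compact boundary which is $C^1$ or has mild corners. To our knowledge, this was open even for an isotropic body hitting a ball. Our second contribution, Theorem 2, is a uniform partial regularity estimate which excludes the spikes.

The proof splits the contact impulse in two. Where its Newtonian potential is small, the normals are nearly parallel, and a positivity property of the three-dimensional surface Green matrix gives decay across scales. The remaining part is shown to be of higher order by an energy estimate weighted with a small power of the same potential.

Several tools are borrowed. Potentials of the reaction appear for convex obstacle problems in [14], and the static Signorini problem is reduced to the boundary in [15]. We use hole filling [16], caloric approximation as in [17], and Agmon's device of conjugating an operator by a weight. Our penalty is modeled on Skorokhod's reflection formula, and we bound it by a transversal field as in [18].

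Section 2 collects the tools, and Section 3 states the problem and Theorem 1. The proofs occupy Sections 4 and 5. Section 6 makes the hypotheses explicit for isotropic viscosity.

## 2. Basic Material

Let $\Omega\subset\mathbb R^3$ be a bounded domain with $C^\infty$ boundary $\Gamma$, and let $T>0$. We put $\Sigma=[0,T]\times\Gamma$, $V=H^1(\Omega;\mathbb R^3)$ and $H=L^2(\Omega;\mathbb R^3)$. The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. Functions on $\Omega$ or $\Gamma$ are regarded as elements of $V^*$, and traces are not indicated.

We write $\Omega_r(x)=\Omega\cap B_r(x)$ and $\Gamma_r(x)=\Gamma\cap B_r(x)$, and $(v)_Q$ is the mean of $v$ over $Q$. For $x\in\Gamma$ and $r\le r_0$, the scaled Poincaré, Sobolev and trace inequalities hold on $\Omega_r(x)$ with uniform constants. The number $r_0<1$ will be decreased finitely many times.

**Clarke's calculus.** The symbols $j^0$, $\partial j$, $T_K$ and $N_K$ denote the Clarke directional derivative, subgradient, tangent cone and normal cone [19]. We use the following result of [20]. Let $K\subset\mathbb R^3$ be closed, let $\xi\in\partial K$, and suppose that $N_K(\xi)$ contains no line. Then $T_K(\xi)$ has nonempty interior, and $K$ is a Lipschitz epigraph near $\xi$. Moreover, the closure of $\mathbb R^3\setminus K$ has normal cone $-N_K(\xi)$ at $\xi$.

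**Newtonian potentials.** For a finite positive measure $\sigma$, put $U[\sigma](x)=\int|x-z|^{-1}d\sigma(z)$. The set $\{U[\sigma]=\infty\}$ has zero Newtonian capacity. So does the set where the means of a given $H^1(\mathbb R^3)$ function over small concentric balls are unbounded [21,22].

Let $\sigma\ne0$ and $\sigma'$ have bounded densities on $\Gamma$. For $0<k\le\infty$, the function $\zeta=\min(U[\sigma],k)$ is continuous, positive and superharmonic, and

$$\int_{\mathbb R^3}\nabla\zeta\cdot\nabla U[\sigma']=4\pi\int\zeta\,d\sigma',\qquad \int_{\mathbb R^3}|\nabla\zeta|^2=4\pi\int\zeta\,d\sigma. \tag{3}$$

Testing $-\Delta\zeta\ge0$ with $\psi^2/\zeta$ gives $\int\psi^2|\nabla\log\zeta|^2\le4\int|\nabla\psi|^2$ for $\psi\in C_c^\infty(\mathbb R^3)$. By extension,

$$\big\||\psi|\,|\nabla\log\zeta|\big\|\le C\|\psi\|_V\quad\text{for all }\psi\in V, \tag{4}$$

where $C$ depends only on $\Omega$. Finally, suppose that $\sigma(B_r(x))+\sigma(B_r(x'))\le Mr^{1+\gamma}$ for all $r>0$, with $0<\gamma\le1/2$. A dyadic decomposition gives

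$$\int\frac{|x-x'|}{|x-z||x'-z|}\,d\sigma(z)\le C_\gamma M|x-x'|^\gamma. \tag{5}$$

**The viscosity and elasticity operators.** Let $\nabla^s$ be the symmetric gradient. We assume throughout:

$\underline{H(A,B)}$: $\langle Au,\psi\rangle=\int_\Omega\mathbb A\nabla^su:\nabla^s\psi$ and $\langle Bu,\psi\rangle=\int_\Omega\mathbb B\nabla^su:\nabla^s\psi$. Here $\mathbb A$ and $\mathbb B$ are $C^\infty(\overline\Omega)$ fields of self-adjoint maps on symmetric matrices, $\mathbb A$ is positive definite, and $\mathbb B$ is nonnegative.

Put $G=(A+\mathrm{Id})^{-1}\colon V^*\to V$ and $E(t)=e^{-tGB}G$.

We recall some classical facts about coercive second order systems with smooth, possibly complex, coefficients and natural boundary conditions; see [23], Chapter 11 of [24] and Chapter 7 of [25].

- An $L^2$ load and an $H^{1/2}$ traction produce an $H^2$ solution. In particular, $G\colon H\to H^2$ and $GB\colon H^2\to H^2$ are bounded.
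- The map from the traction to the trace is a classical pseudodifferential operator of order $-1$ on $\Gamma$. Its kernel is $O(|x-z|^{-1})$ and has gradient $O(|x-z|^{-2})$, locally uniformly in the coefficients.
- Up to $o(|x-z|^{-1})$, this kernel is the inverse Fourier transform of the principal symbol.

**Lemma 1.** *For $0\le t\le T$, the map from $g\in L^2(\Gamma;\mathbb R^3)$ to the trace of $E(t)g$ has a kernel satisfying*

$$|E(t,x,z)|+|\partial_tE(t,x,z)|\le\frac C{|x-z|},\qquad |E(t,x,z)-E(t,x',z)|\le\frac{C|x-x'|}{|x-z||x'-z|}. \tag{6}$$

*There is a continuous matrix function $\mathbb G$ on the unit tangent bundle of $\Gamma$ such that*

$$|x-z|\,E(0,x,z)\to\mathbb G(x_0,e)\quad\text{as } x,z\to x_0,\ \ \frac{x-z}{|x-z|}\to e. \tag{7}$$

*Moreover, $n\cdot\mathbb G(x_0,e)n>0$ for all $n\in\mathbb R^3\setminus\{0\}$.*

**Proof.** For small $c>0$ and complex $|s|\le c$, the operator $A+\mathrm{Id}+sB$ is coercive by Korn's inequality. Its inverse is $\sum_k(-sGB)^kG$. Hence

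$$E(t)=\frac1{2\pi i}\oint_{|s|=c}e^{t/s}(A+\mathrm{Id}+sB)^{-1}\frac{ds}s,$$

and (6) and (7) follow from the facts above.

Since $\langle g,Gg\rangle$ is comparable to $\|g\|^2_{H^{-1/2}(\Gamma)}$, the principal symbol $\mathsf S(x_0,\eta)$ at $t=0$ is Hermitian and positive definite. The operator is real, so $\mathsf s(\eta)=n\cdot\mathsf S(x_0,\eta)n$ is even, positive and homogeneous of degree $-1$ on the tangent plane. In polar coordinates, its inverse Fourier transform at a unit vector $e$ equals $\mathsf s(e^\perp)/2\pi$, which is positive. □

For the next lemma, fix $x_0\in\Gamma$ and write $Q_r(t)=(t-r^2,t)\times\Omega_r(x_0)$. For $\Phi\in V^*$, let $\|\Phi\|_r$ be the supremum of $\langle\Phi,\psi\rangle$ over $\psi\in C_c^1(B_r(x_0);\mathbb R^3)$ with $|\psi|+r|\nabla\psi|\le1$.

**Lemma 2.** *Let $r\le r_0$ and let $v\in L^2(t-r^2,t;V)$ satisfy $v'+Av=\Phi$. Put $q=r^{-3/2}\|\nabla v\|_{L^2(Q_r(t))}$ and $w=r^{-3}\int_{t-r^2}^t\|\Phi\|_r\,ds$. Then*

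$$r^{-3/2}\|v-(v)_{Q_r(t)}\|_{L^2(t-r^2,t;L^6(\Omega_r(x_0)))}\le C(q+w). \tag{8}$$

*For every $\theta\in(0,1/4]$ there are $C_\theta,r_\theta>0$ such that, if $r\le r_\theta$, then*

$$\big(|v-(v)_{Q_{\theta r}(t)}|^2\big)^{1/2}_{Q_{\theta r}(t)}\le C\theta q+C_\theta w. \tag{9}$$

*The constant $C$ does not depend on $\theta$.*

**Proof.** Test the equation with constant vectors times a fixed cutoff. This shows that a weighted spatial mean of $v$ oscillates in time by at most $C(q+w)$. The Sobolev–Poincaré inequality then gives (8).

Suppose that (9) fails for given $C$ and $\theta$. Then there are solutions with $r_i\to0$ whose left sides exceed $C\theta q_i+iw_i$. Rescale parabolically, flatten the boundary, subtract the means, and normalize so that $q_i+w_i=1$. By (8), the left sides are bounded, so $w_i\to0$.

The sequence is bounded in $L^2(H^1)$, and its time derivatives are bounded in $L^1((C_0^1)^*)$. By Corollary 4 of [26], a subsequence converges in $L^2$ on the half-cylinder of radius $3/4$. The limit solves a homogeneous system with constant coefficients and zero traction on the flat boundary.

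Energy estimates and Korn's inequality bound the time and tangential derivatives of the limit, and the equation bounds its normal derivatives. On the half-cylinder of radius $1/2$, the limit is therefore Lipschitz with a constant independent of $\theta$. Thus the left sides converge to at most $C_1\theta$, with $C_1$ independent of $\theta$. This is a contradiction if $C>C_1$. □

## 3. Formulation of the Problem

We write $y(t,x)=x+u(t,x)$. For $\psi\in C^1([0,T]\times\overline\Omega;\mathbb R^3)$, put

$$\mathcal L(u,\psi)=(u'(T),\psi(T))-(u_1,\psi(0))+\int_0^T\big(\langle Au'+Bu-f,\psi\rangle-(u',\psi')\big)\,dt.$$

**Problem 1.** *Find $u\in H^1(0,T;V)$, a function $g\in L^2(\Sigma;\mathbb R^3)$, a finite $\mathbb R^3$-valued measure $\mu$ on $\Sigma$, and a compact set $S\subset\Gamma$ of zero capacity with the following properties.*

*(a) The velocity $u'$ is weakly continuous in $H$, $u(0)=u_0$, $u'(0)=u_1$, and*

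$$\mathcal L(u,\psi)=\int_\Sigma g\cdot\psi\,d\Gamma dt+\int_\Sigma\psi\cdot d\mu\quad\text{for all }\psi. \tag{10}$$

*(b) $-g\in\partial j(u')+\partial\varphi(u')$ a.e. on $\Sigma$.*

*(c) On $[0,T]\times(\Gamma\setminus S)$, the function $y$ is continuous and takes values in $K$. Moreover,*

$$|\mu|([0,T]\times S)=0,\qquad -\frac{d\mu}{d|\mu|}\in N_K(y)\quad|\mu|\text{-a.e.} \tag{11}$$

We impose the following hypotheses.

$\underline{H(j)}$: $j\colon\mathbb R^3\to\mathbb R$ is locally Lipschitz and $|\partial j(\xi)|\le c_0(1+|\xi|)$.

$\underline{H(\varphi)}$: $\varphi\colon\mathbb R^3\to\mathbb R$ is convex and $|\partial\varphi(\xi)|\le c_0(1+|\xi|)$.

$\underline{H(K)}$: $K\subset\mathbb R^3$ is closed and $\partial K$ is nonempty and compact. For all $x\in\Gamma$, all unit vectors $e$ tangent to $\Gamma$ at $x$, and all $\xi\in\partial K$,

$$n\cdot\mathbb G(x,e)n'>0\quad\text{for all } n,n'\in N_K(\xi)\setminus\{0\}. \tag{12}$$

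$\underline{H(f)}$: $f\in L^2(0,T;H)$, $u_1\in H$, $u_0\in H^2(\Omega;\mathbb R^3)$, and $x+u_0(x)\in K$ on $\Gamma$.

Condition (12) compares only normals at the same point. By Lemma 1, **it holds automatically when $K$ is the closure of a $C^1$ domain**, since then $N_K(\xi)$ is a ray.

**Theorem 1.** *Under $H(A,B)$, $H(j)$, $H(\varphi)$, $H(K)$ and $H(f)$, Problem 1 has a solution for every $T>0$. Each point of $\Gamma\setminus S$ has a neighborhood $O\subset\Gamma$ such that $y$ is Hölder continuous on $[0,T]\times O$, with an exponent that may depend on $O$. For all $t\in[0,T]$,*

$$\tfrac12\|u'(t)\|^2+\tfrac12\langle Bu(t),u(t)\rangle+\int_0^t\langle Au',u'\rangle\,ds\le\tfrac12\|u_1\|^2+\tfrac12\langle Bu_0,u_0\rangle+\int_0^t\langle f+g,u'\rangle\,ds. \tag{13}$$

**Remark 1.** *If $\psi\in T_K(y)$ on $[0,T]\times(\Gamma\setminus S)$, then $\int\psi\cdot d\mu\ge0$. Every solution therefore satisfies the second order counterpart of (1):*

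$$\mathcal L(u,\psi)+\int_\Sigma\big(j^0(u';\psi)+\varphi(u'+\psi)-\varphi(u')\big)\,d\Gamma dt\ge0.$$

*The set $S$ has Hausdorff dimension at most one. Compactness of $\partial K$ is used only for the uniformity in Lemma 3, so Theorem 1 also holds for a half-space.*

## 4. Proof of Theorem 1

Since $\partial(j+\varphi)\subset\partial j+\partial\varphi$, we may replace $j$ by $j+\varphi$ and assume that $\varphi=0$. Let $j_\varepsilon$ be the mollification of $j$ at scale $\varepsilon$.

Let $d$ be the signed distance to $\partial K$, positive inside $K$. Let $d_\varepsilon$ be its mollification at scale $\varepsilon$, increased by $\varepsilon$. Then $d\le d_\varepsilon\le d+2\varepsilon$ and $|\nabla d_\varepsilon|\le1$.

**Lemma 3.** *We have $-\partial d(\xi_0)\subset N_K(\xi_0)\setminus\{0\}$ for $\xi_0\in\partial K$. There are $\delta_0,\kappa,r_0,\tau_0\in(0,1)$ and a bounded Lipschitz field $X\colon\mathbb R^3\to\mathbb R^3$ such that*

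$$\nabla d_\varepsilon(\xi)\cdot E(t,x,z)\nabla d_\varepsilon(\xi')\ge\frac\kappa{|x-z|},\qquad X(\xi)\cdot\nabla d_\varepsilon(\xi)\ge\kappa, \tag{14}$$

*whenever $\varepsilon\le\delta_0$, $t\le\tau_0$, $0<|x-z|\le r_0$, and $\xi,\xi'$ are within $4\delta_0$ of one point of $\partial K$.*

**Proof.** By (12), $N_K(\xi_0)$ contains no line, so the result of [20] applies. Let $d$ be differentiable at a point off $\partial K$. If the point lies outside $K$, then $-\nabla d$ is a unit proximal normal to $K$. If it lies inside, then $\nabla d$ is a unit proximal normal to the closure of the complement. Since $\partial K$ is a null set, Clarke's gradient formula shows that $-\partial d(\xi_0)$ lies in the convex hull of the unit vectors of $N_K(\xi_0)$. This proves the first claim.

The graph of $\partial d$ is closed. By compactness, there are $\delta_0$ and $\kappa$ such that $n\cdot\mathbb Gn'\ge2\kappa$ for all subgradients $n,n'$ of $d$ at points within $5\delta_0$ of one point of $\partial K$. This inequality survives averaging in $n$ and in $n'$. Now use (6) and (7), and take $X=\mathbb G_*^\top\nabla d_{\delta_0}$ for any fixed value $\mathbb G_*$ of $\mathbb G$. □

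For $\varepsilon\le\delta_0$, we define on $\Sigma$

$$h=\min\{\delta_0,\max\{0,-d_\varepsilon(y)\}\},\qquad \Pi(t,x)=\frac1\varepsilon\max_{s\le t}h(s,x),\qquad\lambda=\partial_t\Pi. \tag{15}$$

Thus the accumulated impulse $\Pi$ is proportional to the largest truncated penetration so far. By $H(f)$, we have $\Pi(0)=0$.

**Problem 2.** *Find $u$ with $v=u'\in L^2(0,T;V)\cap H^1(0,T;V^*)$, $u(0)=u_0$ and $v(0)=u_1$, such that*

$$v'+Av+Bu=f+g+\mu,\qquad g=-\nabla j_\varepsilon(v),\quad\mu=\lambda\nabla d_\varepsilon(y)\ \text{ on }\Sigma. \tag{16}$$

The proof has three steps.

**Step 1.** We solve Problem 2 and derive uniform bounds. For a.e. $x$, the function $h(\cdot,x)$ is absolutely continuous. Almost everywhere on $\{\lambda>0\}$, we have $0<h<\delta_0$ and $\varepsilon\lambda=\partial_th=-\nabla d_\varepsilon(y)\cdot\partial_ty$. Hence, a.e. on $\Sigma$,

$$|\mu|\le\lambda\le|\partial_ty|/\varepsilon,\qquad\mu\cdot\partial_ty\le0,\qquad\lambda=0\ \text{ unless } -\delta_0\le d_\varepsilon(y)\le0. \tag{17}$$

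Given $w\in L^2(\Sigma;\mathbb R^3)$, compute $\mu$ from $y=x+u_0+\int_0^tw$, and put $g=-\nabla j_\varepsilon(w)$. The map $w\mapsto g+\mu$ is bounded. It is also continuous from the strong to the weak topology, because $y$ and $\Pi$ depend continuously on $w$ in $L^2(\Gamma;C[0,T])$.

Solve the linear equation in (16) with this traction, and let $\mathcal F(w)$ be the trace of $v$. By the Aubin–Lions lemma, $\mathcal F$ is continuous and compact. If $w=s\mathcal F(w)$ with $0<s\le1$, then $\mu\cdot v\le0$ and $|g|\le C(1+|v|)$. Test the equation with $v$. Korn's inequality, the trace interpolation inequality and Gronwall's lemma bound $v$ in $L^\infty(H)\cap L^2(V)$, independently of $s$ and $\varepsilon$. Schaefer's theorem gives a solution.

Next, test (16) with $X(y)$ and integrate the inertial term by parts in time. By (14) and (17), $\mu\cdot X(y)\ge\kappa\lambda$. Using also the trace embedding $V\subset L^4(\Gamma)$, we obtain

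$$\|v\|_{L^\infty(0,T;H)}+\|v\|_{L^2(0,T;V)}+\|g\|_{L^2(0,T;L^4(\Gamma))}+\|\lambda\|_{L^1(\Sigma)}\le C. \tag{18}$$

Write (16) as $u'+GBu=G(f+v-v'+g+\mu)$, and apply variation of constants. The inertial contribution is

$$\int_0^tE(t-s)v'(s)\,ds=Gv(t)-E(t)u_1+\int_0^tE'(t-s)v(s)\,ds.$$

It is bounded in $H^2\subset C^{1/2}(\overline\Omega)$, and so are the contributions of $u_0$ and $f+v$. The contribution of $g$ is bounded in $C^{1/2}(\Gamma)$ by (5) and (6), because $\int_0^T\int_{\Gamma_r(x)}|g|\le Cr^{3/2}$. Therefore, on $\Sigma$,

$$y(t,x)=\phi(t,x)+\int_0^t\!\!\int_\Gamma E(t-s,x,z)\mu(s,z)\,dz\,ds,\qquad\sup_t\|\phi(t)\|_{C^{1/2}(\Gamma)}\le C. \tag{19}$$

Since $\Pi\le1/\varepsilon$ and $y\in C([0,T];L^2(\Gamma))$, it follows that $y$, $h$ and $\Pi$ are continuous on $\Sigma$ for fixed $\varepsilon$.

**Step 2.** We pass to the limit, now displaying the index $\varepsilon$. The derivatives $v_\varepsilon'$ are bounded in $L^2(0,T;H^{-1}(\Omega))$. Along a sequence $\varepsilon\to0$, we may therefore assume that:

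- $v_\varepsilon\to u'$ weakly in $L^2(0,T;V)$, strongly in $L^2(0,T;H)$ and $L^2(\Sigma)$, and weakly in $H$ at every time;
- $y_\varepsilon\to y$ in $C([0,T];L^2(\Gamma))$;
- $g_\varepsilon\to g$ weakly in $L^2(\Sigma)$, and $\mu_\varepsilon\to\mu$ weakly\* as measures;
- the measures $\mathcal E_\varepsilon=\Pi_\varepsilon(T)\,d\Gamma+\big(\int_0^T|\nabla v_\varepsilon|^2dt\big)dx$ converge weakly\* on $\overline\Omega$ to a measure $\mathcal E$.

This gives (a) and (13). Property (b) follows from Fatou's lemma and the upper semicontinuity of $j^0$. Since $\|h_\varepsilon(t)\|_{L^1(\Gamma)}\le C\varepsilon$, we have $y(t)\in K$ a.e. on $\Gamma$ for every $t$.

The function $x\mapsto\|u'(\cdot,x)\|_{L^2(0,T)}$ belongs to $H^1(\Omega)$. Hence every $x_*\in\Gamma$ outside a set of zero capacity satisfies

$$U[\mathcal E](x_*)<\infty,\qquad N:=\sup_{r\le r_0}\ \lim_{\varepsilon\to0}\ r^{-3}\int_{\Omega_r(x_*)}\|v_\varepsilon(\cdot,x)\|_{L^2(0,T)}\,dx<\infty. \tag{20}$$

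The following estimate is proved in Section 5.

**Theorem 2.** *Assume the hypotheses of Theorem 1, and let $x_*\in\Gamma$ satisfy (20). There are $R,M>0$ and $\gamma\in(0,1/2]$ such that, for all small $\varepsilon$ in the sequence,*

$$\int_0^T\!\!\int_{\Gamma_r(x)}\lambda_\varepsilon\,d\Gamma dt\le Mr^{1+\gamma}\quad\text{for all } x\in\Gamma_R(x_*),\ r>0.$$

**Step 3.** We verify (c). Let $S$ be the set of points at which the conclusion of Theorem 2 fails. It is compact and has zero capacity.

Near any other point, (5), (6) and (19) bound $y_\varepsilon(t)$ in $C^\gamma$, uniformly in $t$ and $\varepsilon$. By (18), $y_\varepsilon$ is also bounded in $C^{1/2}([0,T];L^2(\Gamma))$. Interpolation gives a uniform Hölder bound in $(t,x)$. Hence $y_\varepsilon\to y$ locally uniformly on $[0,T]\times(\Gamma\setminus S)$, and $y$ has the stated regularity.

Choose smooth functions $0\le\eta_i\le1$ which equal one on $S$, have supports shrinking to $S$, and tend to zero in $H^1(\mathbb R^3)$. Using $\eta_i\psi$ in (10) and letting $i\to\infty$, we get $\int_{[0,T]\times S}\psi\cdot d\mu=0$ for every $\psi$. This is the first part of (11).

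Let $x\notin S$ and $\xi\in\mathbb Q^3\cap\operatorname{int}T_K(y(t,x))$. If $y(t,x)$ is interior to $K$, then $\mu_\varepsilon=0$ near $(t,x)$ for small $\varepsilon$. Otherwise, Lemma 3 gives $\xi\cdot n>0$ for all $n\in\partial d(y(t,x))$. By uniform convergence and the upper semicontinuity of $\partial d$, we then have $\xi\cdot\mu_\varepsilon\ge0$ near $(t,x)$.

In both cases, $\xi\cdot\mu\ge0$ in a neighborhood of $(t,x)$. There are only countably many rational vectors, and those considered are dense in $T_K(y(t,x))$. The second part of (11) follows. □

## 5. Proof of Theorem 2

We fix $x_*$ and drop the index $\varepsilon$. We say that $\mathcal P(t_0)$ holds if there are $R>0$, $\gamma\in(0,1/2]$ and $M\ge1$ such that, for all small $\varepsilon$ and all $x\in\Gamma_R(x_*)$,

$$\int_{\Gamma_r(x)}\Pi(t_0)\,d\Gamma\le Mr^{1+\gamma}\quad(r>0),\qquad\|\nabla u(t_0)\|_{L^2(\Omega_r(x))}\le Mr^{1/2+\gamma}\quad(r\ge\varepsilon). \tag{21}$$

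Property $\mathcal P(0)$ holds because $\nabla u_0\in L^6$. We show that $\mathcal P(t_0)$ implies $\mathcal P(t_1)$ whenever $\tau=t_1-t_0$ is below a threshold that does not depend on $t_0$. Finitely many steps then give $\mathcal P(T)$, which contains the theorem.

Assume $\mathcal P(t_0)$ and put $I=[t_0,t_1]$. By (5), (6) and (19), after enlarging $M$, we have for $t\in I$ and $x,x'\in\Gamma_R(x_*)$

$$y(t,x)=\phi_1(t,x)+\int_{t_0}^t\!\int_\Gamma E(t-s,x,z)\mu(s,z)\,dz\,ds,\qquad|\phi_1(t,x)-\phi_1(t,x')|\le M|x-x'|^\gamma. \tag{22}$$

Let $\Lambda_t=(\Pi(t)-\Pi(t_0))\,d\Gamma$ and $\Lambda=\Lambda_{t_1}$, and define

$$\Theta_t(x,r)=\int\frac{r\,d\Lambda_t(z)}{(r+|x-z|)^2},\qquad Y(x)=\int_I|v(t,x)|\,dt.$$

Fix $x_0\in\Gamma_{R/2}(x_*)$. Balls and cylinders with no indicated center are centered at $x_0$. Let $I_r=[t_0+r^2,t_1]$, which may be empty, and let $q_r(t)=r^{-3/2}\|\nabla v\|_{L^2(Q_r(t))}$. For a constant $\delta$ chosen below, put

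$$D_r=\{x\in\Gamma_r : U[\Lambda|_{B_{2r}}](x)>\delta\}.$$

We follow four quantities across the scales:

$$m(r)=\Theta_{t_1}(x_0,r),\qquad b(r)=\frac{\Lambda(D_r)}r,\qquad\ell(r)=\int_{I_r}q_r(t)\,dt,\qquad p(r)=(Y)_{\Omega_r}.$$

They measure the impulse, its concentrated part, the velocity gradient and the distance traveled.

**Lemma 4.** *There are constants $\delta,\beta,\theta,p_0,\tau_0,a_0,r_0\in(0,1)$, independent of $\varepsilon,x_*,x_0,t_0,R,\gamma$ and $M$, with the following property. Let $\tau\le\tau_0$, $0<a\le a_0$ and $\varepsilon/\theta\le r\le\min(r_0,R/4)$. Suppose that*

$$Mr^\gamma\le a^2,\qquad p(r)\le p_0, \tag{23}$$

$$m(r)\le a,\qquad\ell(r)\le a^{1/2},\qquad b(r)\le a^{1+\beta}. \tag{24}$$

*Then (24) holds with $(\theta r,a/2)$ in place of $(r,a)$, and $p(\theta r)\le p(r)+C_\theta a^{1/2}$.*

**Proof.** We first choose $\delta$ (in Step 1) and $\beta\le1/4$ (in Step 3), independently of each other. We then choose $\theta\le1/16$, and finally $p_0,\tau_0,a_0,r_0$. The constants $C$ do not depend on $\theta$, and neither $C$ nor $C_\theta$ depends on $M$, $R$ or $\gamma$. Note that $r^{1/2}\le a^2$.

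For $F\ge0$ and $\rho\le r$, Fubini's theorem and the Cauchy–Schwarz inequality give

$$\int_IF\,dt\le\int_{I_r}\Big(\rho^{-2}\int_{t-\rho^2}^tF^2ds\Big)^{1/2}dt+2r\|F\|_{L^2(I)}. \tag{25}$$

Apply this with $F=\|\nabla v\|_{L^2(\Omega_r)}$ and $\rho=r$. Together with (18) and (21), it yields

$$\|\nabla Y\|_{L^2(\Omega_r)}+\sup_I\|\nabla u\|_{L^2(\Omega_r)}\le Cr^{1/2}a^{1/2}. \tag{26}$$

The bound on $p(\theta r)$ now follows from Poincaré's inequality.

**Step 1.** We estimate the impulse around a contact point. Write $U=U[\Lambda|_{B_{2r}}]$ and $W=U[\Lambda|_{D_r}]$. By (6) and (22),

$$|y(t,x)-y(t,x')|\le C\big(U(x)+U(x')+a\big)\quad\text{for } x,x'\in\Gamma_r,\ t\in I.$$

By (26) and the trace inequality, the mean of $U+Y$ over $\Gamma_r$ is at most $C(p_0+a^{1/2})$. Also, $|y(t,x')-y(t_0,x')|\le Y(x')$ for a.e. $x'$ and all $t\in I$. Choosing $x'$ where $U+Y$ does not exceed its mean, we find

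$$\operatorname{diam}\,y\big(I\times(\Gamma_r\setminus D_r)\big)\le C(\delta+p_0+a^{1/2})\le\delta_0, \tag{27}$$

provided that $\delta$, $p_0$ and $a_0$ are small.

Call $(t,x)\in I\times(\Gamma_{r/2}\setminus D_r)$ a *contact pair* if $-\delta_0\le d_\varepsilon(y(t,x))\le0$. Fix such a pair, and note that $y(t,x)$ is within $3\delta_0$ of $\partial K$. Let $\varepsilon\le\rho\le r/4$ and write $\Theta(\rho)=\Theta_t(x,\rho)$. Then $\Theta(\rho)\le\delta+Ca$.

Averaging over $\Gamma_\rho(x)$, and using (21) and $\varepsilon\le\rho$, we find a point $x'\in\Gamma_\rho(x)$ with

$$U[\Lambda_t|_{B_{2\rho}(x)}](x')+\varepsilon\Pi(t,x')\le C(\Theta(\rho)+a^2).$$

By (6) and (22),

$$|y(t,x)-y(t,x')-J|\le C(\Theta(\rho)+a^2),\qquad J=\int_{t_0}^t\!\int_{\Gamma_{2\rho}(x)}E(t-s,x,z)\mu(s,z)\,dz\,ds,$$

and $|J|\le C\delta$. We fix $\delta$ so small, and take $a_0$ so small, that $|y(t,x)-y(t,x')|\le\delta_0$ and $h(t,x')\le\varepsilon\Pi(t,x')<\delta_0$.

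Let $n$ be the mean of $\nabla d_\varepsilon$ over the segment joining $y(t,x)$ and $y(t,x')$. Then

$$n\cdot\big(y(t,x)-y(t,x')\big)=d_\varepsilon(y(t,x))-d_\varepsilon(y(t,x'))\le h(t,x').$$

Hence $n\cdot J\le C(\Theta(\rho)+a^2)$. By (27), the lower bound (14) applies to the part of $J$ with $z\notin D_r$. The remaining part is at most $CW(x)$ in norm. Thus

$$\int_{B_{2\rho}(x)}\frac{d\Lambda_t(z)}{|x-z|}\le C\big(\Theta(\rho)+W(x)+a^2\big). \tag{28}$$

We now fill the hole. Put

$$F(\rho)=\int_0^\rho\Theta(s)\frac{ds}s=\int\frac{\rho\,d\Lambda_t(z)}{|x-z|(\rho+|x-z|)}.$$

Then $\Theta\le F$. By (28), $F\le C_0\rho F'+e_0$ on $[\varepsilon,r/4]$, where $C_0\ge2$ and $e_0=C(W(x)+a^2)$. With $\alpha=1/C_0$, the function $\rho^{-\alpha}(F-e_0)$ is therefore nondecreasing on this interval. Since $\Theta(r/4)\le Ca$, every contact pair satisfies

$$\rho^{-1}\Lambda_t(B_\rho(x))\le C\big((\rho/r)^\alpha a+W(x)+a^2\big)\quad\text{for }\varepsilon\le\rho\le r/4, \tag{29}$$

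$$U[\Lambda_t|_{B_{2r}}](x)\le C(a+W(x)). \tag{30}$$

**Step 2.** We prove the decay of $m$ and a weighted bound on the impulse. Put $\sigma=\Lambda|_{B_{r/2}}$, and let $Z\subset\Gamma_{r/2}\setminus D_r$ be a Borel set. By (17), $\lambda$ vanishes a.e. on $I\times Z$ outside the contact pairs. The symmetry of the kernel and (30) give

$$\int_ZU[\sigma|_Z]\,d\sigma=2\int_I\!\int_ZU[\Lambda_t|_Z]\,\lambda\,d\Gamma dt\le C\int_Z(a+W)\,d\sigma. \tag{31}$$

Suppose in addition that $W\le k$ and $U[\sigma']\ge k'$ on $Z$, where $\sigma'$ has bounded density on $\Gamma$. Apply (3) to $\min(U[\sigma'],k')$ and use the Cauchy–Schwarz inequality. This gives

$$k'\sigma(Z)\le\big(k'\sigma'(\Gamma)\big)^{1/2}\big(C(a+k)\sigma(Z)\big)^{1/2},$$

that is,

$$\sigma(Z)\le C(a+k)\,\sigma'(\Gamma)/k'. \tag{32}$$

Let $N_k=D_r\cup\{W>k\}$. On $\Gamma_r\setminus D_r$ we have $W\le\delta<1$. Apply (32) with $\sigma'=\Lambda|_{D_r}$ on the sets where $2^ik<W\le2^{i+1}k$, and sum over $i\ge0$. We obtain

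$$\sigma(N_k)\le Cra^{1+\beta}\big(a/k+\log(2/k)\big),\qquad0<k\le1. \tag{33}$$

Let $\theta r\le\rho\le r/8$ and take $a_0\le\theta$. If $(t,x)$ is a contact pair with $x\in\Gamma_\rho\setminus N_{\theta a}$, then (29) gives

$$\Lambda_t(B_\rho)\le\Lambda_t(B_{2\rho}(x))\le C\rho(\rho/r)^\alpha a.$$

After the supremum of these times $t$, the set $\Gamma_\rho\setminus N_{\theta a}$ receives no impulse. If there are no such times, it receives none at all. Hence

$$\Lambda(B_\rho)\le C\rho(\rho/r)^\alpha a+\sigma(N_{\theta a}).$$

We insert this bound in the definition of $m(\theta r)$ and sum over dyadic annuli. The region outside $B_{r/16}$ contributes at most $C\theta a$. Therefore

$$m(\theta r)\le C\theta^\alpha a+C_\theta a^{1+\beta}\log(2/a). \tag{34}$$

Next let $a\le k\le1$, and split $\sigma=\sigma_1+\sigma_2$ with $\sigma_2=\sigma|_{N_k}$. Then

$$\sigma\{U[\sigma]>k\}\le\sigma(N_k)+\sigma_1\{U[\sigma_2]>k/2\}+\frac2k\int U[\sigma_1]\,d\sigma_1.$$

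By (32), the middle term is at most $C\sigma(N_k)$. By (31), the last integral is at most $Ca\sigma(\Gamma)+C\int_a^k\sigma(N_{k'})\,dk'$. Using (33), we get

$$\sigma\{U[\sigma]>k\}\le Cr\big(a^2/k+a^{1+\beta}\log(2/k)\big).$$

Put $\zeta=\min(U[\sigma],1)$ and integrate against $2\beta k^{2\beta-1}dk$. The levels $k<a$ contribute at most $a^{2\beta}\sigma(\Gamma)$. We conclude that

$$\int\zeta^{2\beta}d\sigma\le Cra^{1+\beta}. \tag{35}$$

The weight has removed the logarithm in (33), which is what allows the iteration to close.

**Step 3.** We prove a weighted energy inequality and the decay of $\ell$. Let $\omega=1$ or, if $\sigma\ne0$, let $\omega=\zeta^\beta$. Let $\rho\le r/2$ and $c\in\mathbb R^3$. Put $\chi=\eta\omega$, where $\eta$ is a standard cutoff supported in $B_\rho$ and equal to one on $B_{\rho/2}$. By (4), multiplication by $\chi$ is bounded on $V$.

Put $\psi=\chi(v-c)$ and $\Xi=(v-c)\otimes\nabla\chi$. Then $\chi\nabla v=\nabla\psi-\Xi$ and $\nabla(\chi\psi)=\chi(\nabla\psi+\Xi)$. The symmetry of $\mathbb A$ gives

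$$\langle Av,\chi\psi\rangle\ge\langle A\psi,\psi\rangle-C\|\Xi\|^2.$$

Since $\|\psi\|\le C\rho\|\psi\|_V$, Korn's inequality yields $\langle A\psi,\psi\rangle\ge c_1\|\psi\|_V^2$ for small $r_0$. By (4),

$$\|\Xi\|\le C\beta\|\psi\|_V+C\rho^{-1}\|\omega(v-c)\|_{L^2(\Omega_\rho)}.$$

We fix $\beta$ so small that the first term can be absorbed. Moreover, (17) gives $\mu\cdot\chi\psi\le|c|\chi^2\lambda$, and

$$|\langle Bu,\chi\psi\rangle|\le C\|\chi\nabla u\|\big(\|\psi\|_V+\|\Xi\|\big),\qquad|\langle f+g,\chi\psi\rangle|\le C\rho\big(\|f\|+\|g\|_{L^4(\Gamma)}\big)\|\psi\|_V.$$

The weight does not depend on time, so $\langle v',\chi\psi\rangle=\frac12\frac d{dt}\|\psi\|^2$. Test (16) with $\chi\psi$ times a cutoff in time. For $t\in I_r$, we obtain

$$\int_{t-\rho^2/4}^t\|\chi\nabla v\|^2ds\le C\int_{t-\rho^2}^t\Big(\rho^{-2}\|\omega(v-c)\|^2_{L^2(\Omega_\rho)}+\|\chi\nabla u\|^2\Big)ds+Cr^3\big(|c|\lambda_\omega(t)+\Delta(t)^2\big), \tag{36}$$

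where

$$\lambda_\omega(t)=r^{-3}\int_{t-r^2}^t\!\int_{\Gamma_{r/2}}\omega^2\lambda,\qquad\Delta(t)^2=r^{-1}\int_{t-r^2}^t\big(\|f\|^2+\|g\|^2_{L^4(\Gamma)}\big).$$

Let $\bar v(t)=(|v|)_{Q_r(t)}$, and let $w(t)$ be the quantity of Lemma 2 for $\Phi=f+g+\mu-Bu$. By (26),

$$w(t)\le C\Big(a^{1/2}+\Delta(t)+r^{-3}\int_{t-r^2}^t\!\int_{\Gamma_r}\lambda\Big).$$

Fubini's theorem, (18) and (35) now give

$$\int_{I_r}\bar v\le p_0,\quad\int_{I_r}\Delta\le Ca^2,\quad\int_{I_r}w\le C(a+\tau a^{1/2}),\quad\int_{I_r}\lambda_1\le Ca,\quad\int_{I_r}\lambda_{\zeta^\beta}\le Ca^{1+\beta}. \tag{37}$$

Take $\omega=1$, $\rho=2\theta r$ and $c=(v)_{Q_\rho(t)}$ in (36). By (9) and (26), if $r_0\le r_{2\theta}$, then

$$q_{\theta r}\le C\theta q_r+C_\theta\big(w+a^{1/2}+\Delta+(\bar v\lambda_1)^{1/2}\big)\quad\text{on } I_r.$$

By (18), the interval $I_{\theta r}\setminus I_r$ contributes at most $C_\theta r^{1/2}$ to $\ell(\theta r)$. Integrating and using (37), we find

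$$\ell(\theta r)\le\big(C\theta+C_\theta(p_0^{1/2}+a^{1/2}+\tau)\big)a^{1/2}. \tag{38}$$

**Step 4.** We prove the decay of $b$. If $\sigma=0$, then $b(\theta r)=0$. Otherwise take $\omega=\zeta^\beta$, $\rho=r/2$ and $c=(v)_{Q_r(t)}$, and put

$$L=r^{-1/2}\int_I\|\chi\nabla v\|\,dt.$$

By (21), $\|\chi\nabla u\|\le r^{1/2}(L+a^2)$ on $I$. Since $(\zeta)_{B_r}\le Ca$, the inequalities of Hölder and Jensen give

$$\|\omega(v-c)\|_{L^2(\Omega_r)}\le Cra^\beta\|v-c\|_{L^6(\Omega_r)}.$$

Apply (25) to $F=\|\chi\nabla v\|$, with windows of length $r^2/16$. Then (36), (8) and (37) yield

$$L\le C\big(a^{\beta+1/2}+(p_0a^{1+\beta})^{1/2}+\tau L+a^2\big).$$

For small $\tau_0$, it follows that

$$L\le C(a^{\beta/2}+p_0^{1/2})\,a^{(1+\beta)/2}. \tag{39}$$

Let $\eta_1$ be a standard cutoff supported in $B_{r/4}$ and equal to one on $B_{r/8}$. We test (16) on $I$ with

$$\psi_1=\eta_1\min\{1,(2\zeta/\delta-1)^+\}\,X(y).$$

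On $D_{\theta r}$ we have $\zeta>\delta$, so $\psi_1=X(y)$ there. Where $\psi_1\ne0$, both $\zeta$ and $\chi$ are bounded below by positive constants. Sobolev's inequality gives $\|\zeta\|_{L^2(B_r)}\le Cr\|\nabla\zeta\|_{L^2(\mathbb R^3)}$. Hence, by (3), (35) and (39),

$$\|\nabla\psi_1\|\le C\big(\|\nabla\zeta\|_{L^2(\mathbb R^3)}+\|\chi\nabla u\|\big)\le Cr^{1/2}a^{(1+\beta)/2}.$$

After integration by parts in time, the inertial term is at most

$$Cr^{3/2}+C\int_I\!\int_{\Omega_r}|v|^2\le Cr^{3/2},$$

by (18) and the embedding $V\subset L^6$. The terms containing $f$ and $g$ obey the same bound. Consequently,

$$\kappa\Lambda(D_{\theta r})\le\int_I\!\int_\Gamma\mu\cdot\psi_1\le Cr(L+a^2)a^{(1+\beta)/2}+Cr^{3/2},$$

and so

$$b(\theta r)\le C_\theta(a^{\beta/2}+p_0^{1/2})\,a^{1+\beta}. \tag{40}$$

Choose $\theta$ so that $C\theta^\alpha\le1/4$ in (34) and $C\theta\le1/4$ in (38). For sufficiently small $p_0$, $\tau_0$, $a_0$ and $r_0$, estimates (34), (38) and (40) prove the lemma. □

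We complete the proof of Theorem 2 in two steps.

**Step 1.** We treat the scales $r\ge\varepsilon$. For small $\bar r$ and all $x_0\in\Gamma_{\bar r}(x_*)$,

$$m(\bar r)+b(\bar r)+\ell(\bar r)^2\le C\int\frac{\bar r\,d\mathcal E_\varepsilon(z)}{(\bar r+|z-x_*|)^2}.$$

By (20) and dominated convergence, the right side tends to zero when first $\varepsilon\to0$ and then $\bar r\to0$. Moreover, for fixed $\bar r$ and small $\varepsilon$, we have $p(\bar r)\le C\tau^{1/2}(N+1)$, uniformly in $x_0$. We require

$$\tau\le\tau_0,\qquad C\tau^{1/2}(N+1)\le p_0/2.$$

This threshold does not depend on $t_0$, $R$, $\gamma$ or $M$.

Choose $\vartheta\in[1/2,1)$ with $\vartheta^2\ge\theta^\gamma$. Put $a_i=\bar a\vartheta^i$, where $\bar a$ is below the threshold $a_0$ of Lemma 4 and so small that $C_\theta\sum_ia_i^{1/2}\le p_0/2$. Next choose $\bar r\le\min(r_0,R)/4$ so that (23) and (24) hold for $(\bar r,\bar a)$, all $x_0\in\Gamma_{\bar r}(x_*)$ and all small $\varepsilon$.

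By Lemma 4 and induction, (23) and (24) hold for $(\theta^i\bar r,a_i)$ as long as $\theta^i\bar r\ge\varepsilon$. We use (21), the bound on $m$ and (26) at these scales, and (18) at scales above $\bar r$. This gives $M'$ and $\gamma'\in(0,\gamma]$, independent of $\varepsilon$, such that

$$\int_{\Gamma_r(x)}\Pi(t_1)\,d\Gamma\le M'r^{1+\gamma'},\qquad\|\nabla u(t_1)\|_{L^2(\Omega_r(x))}\le M'r^{1/2+\gamma'} \tag{41}$$

for all $x\in\Gamma_{\bar r}(x_*)$ and $r\ge\varepsilon$.

**Step 2.** We extend the first bound in (41) to $r<\varepsilon$. Put $\bar h=\varepsilon\Pi(t_1)=\max_{t\le t_1}h(t,\cdot)$, so that $\bar h\le1$. Let $x\in\Gamma_{\bar r}(x_*)$, $0<c\le1/2$ and $x'\in\Gamma_{c\varepsilon}(x)$.

Split the integral in (19) at $|z-x|=2c\varepsilon$. On the inner part, use the first bound in (6). On the outer part, use the second bound in (6) and (41). For $t\le t_1$, this gives

$$|y(t,x)-y(t,x')|\le C_1c\sup_{\Gamma_\varepsilon(x)}\bar h+M_c\,\varepsilon^{\gamma'},$$

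where $C_1\ge1$ does not depend on $c$. Take $c=1/(2C_1)$. We have $h(t,x)\le\bar h(x')+|y(t,x)-y(t,x')|$. Average over $x'$, use (41), and maximize over $t$. We obtain

$$\bar h(x)\le M''\varepsilon^{\gamma'}+\tfrac12\sup_{\Gamma_\varepsilon(x)}\bar h.$$

Iterating $\lfloor\bar r/(2\varepsilon)\rfloor$ times shows that $\bar h\le3M''\varepsilon^{\gamma'}$ on $\Gamma_{\bar r/2}(x_*)$ for small $\varepsilon$. For $x\in\Gamma_{\bar r/4}(x_*)$ and $r<\varepsilon$, it follows that

$$\int_{\Gamma_r(x)}\Pi(t_1)\,d\Gamma\le CM''r^2\varepsilon^{\gamma'-1}\le CM''r^{1+\gamma'}.$$

Thus $\mathcal P(t_1)$ holds, and Theorem 2 is proved. □

## 6. Contact Model

Let $\mathbf n$ be the outward unit normal to $\Omega$. Problem 1 is the weak form of the following model for a body of unit density.

**Problem 3.** *Find a displacement $u$ with the given initial data such that the stress $\boldsymbol\sigma=\mathbb A\nabla^su'+\mathbb B\nabla^su$ satisfies*

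$$\begin{aligned}u''-\operatorname{Div}\boldsymbol\sigma&=f&&\text{in }(0,T)\times\Omega,\\ x+u\in K,\qquad-\boldsymbol\sigma\mathbf n&\in N_K(x+u)+\partial j(u')+\partial\varphi(u')&&\text{on }(0,T)\times\Gamma.\end{aligned}$$

The normal cone describes frictionless contact with a rigid obstacle. The potentials describe a possibly nonmonotone surface resistance.

Theorem 1 covers, for example, a rigid ball or torus and any bounded $C^1$ container, star-shaped or not. For isotropic viscosity, the condition at corners can be made explicit.

**Corollary 1.** *Let $\mathbb A\mathbf e=2\mu_v\mathbf e+\lambda_v(\operatorname{tr}\mathbf e)\,\mathrm{Id}$ with constants $\mu_v>0$ and $\lambda_v\ge0$. Let $K$ be closed with nonempty compact boundary. Suppose that, at each boundary point, any two nonzero Clarke normals form an angle of at most $60^\circ$. Then $H(K)$ holds. Hence Theorem 1 applies under its remaining hypotheses.*

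**Proof.** Put $\nu=\lambda_v/(2\lambda_v+2\mu_v)\in[0,1/2)$. The matrix $\mathbb G$ is given by the Boussinesq–Cerruti solution for a half-space (Section 8 of [27]):

$$4\pi\mu_v\,\mathbb G(x,e)=2(1-\nu)\,\mathrm{Id}+2\nu\,e\otimes e+(1-2\nu)(e\otimes\mathbf n-\mathbf n\otimes e).$$

Let $n$ and $n'$ be unit vectors at an angle $\vartheta\le\pi/3$. Then

$$\begin{aligned}4\pi\mu_v\,n\cdot\mathbb Gn'&\ge2(1-\nu)\cos\vartheta-2\nu\sin^2(\vartheta/2)-(1-2\nu)\sin\vartheta\\&\ge1-\tfrac{\sqrt3}2+\nu\big(\sqrt3-\tfrac32\big)>0.\end{aligned}$$

This is (12). □

## 7. Conclusions

We have proved global existence for the dynamic contact of a smooth, unclamped, three-dimensional linear Kelvin–Voigt body with a curved rigid obstacle, for $H^2$ initial displacements and obstacles satisfying $H(K)$. The nonconvex constraint is kept exact, and no higher gradients are added to the energy. The interior ball of the abstract theory is replaced by a Morrey estimate for the contact impulse, valid outside a set of zero capacity.

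We have not shown that the exceptional set $S$ is empty, and we make no claim of uniqueness. Corners which violate (12), partly clamped bodies and Coulomb friction are not covered. It would be of particular interest to decide whether $S$ can be nonempty for a smooth obstacle.
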